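\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,mathrsfs,amsmath,amssymb,amsthm}
\def\a{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\ez{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\HH}{\mathcal{H}^{n-1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title[Finite-time faceting of crystals]{Finite-time faceting for the Mullins--Sekerka flow\\ with a crystalline norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K\subset\R^n$, $n\ge2$, be a simple, centrally symmetric convex polytope and $\F$ its Wulff energy. We consider the two-phase Mullins--Sekerka flow of $\F$, starting from an arbitrary set of finite perimeter that is close to $K$ in measure and in energy. We prove that, after a finite time, every flat solution is exactly a convex polytope with facets parallel to those of $K$. From then on it solves the classical system of ordinary differential equations for fully faceted crystals, and it converges exponentially fast to a translate of $K$.

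The flow has no comparison principle. The proof rests instead on a stability inequality for critical points: the energy that separates a set from the polytopes is bounded by a power \emph{larger than two} of the $H^1$-distance of its chemical potential from the nearly constant functions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Small crystals have flat faces, and the variational explanation of this fact goes back to Wulff. Let $n\ge 2$, let
$$K=\{x\in\R^n\colon f_*(x)\le1\},\qquad f_*(x)=\max_{1\le i\le N}\sigma_i\cdot x,$$
be a convex polytope with facets $F_i=K\cap\{\sigma_i\cdot x=1\}$, and let $f(\nu)=\max_{z\in K}z\cdot\nu$. The crystalline surface energy
$$\F(E)=\int_{\partial^*E}f(\nu_E)\,d\HH$$
is minimized by $K$ among sets of volume $|K|$. More precisely, Figalli, Maggi and Pratelli \cite{FMP} showed that such sets satisfy
\begin{equation}\label{FMP}
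\F(E)-\F(K)\ge c\min_{x\in\R^n}|E\Delta(x+K)|^2 .
\end{equation}

For small $\a\in\R^N$ set
$$K^\a=\{x\in\R^n\colon\sigma_i\cdot x\le1+a_i\ \text{ for all } i\},$$
and let $\mathscr C(K)$ be the family of those $K^\a$ that have volume $|K|$. Figalli and Zhang \cite{FZ}, extending a planar result of Figalli and Maggi \cite{FM}, discovered that $\F$ grows linearly in the directions transversal to $\mathscr C(K)$, and that almost minimizers of $\F$ lie in $\mathscr C(K)$. This explains why a small crystal \emph{at equilibrium} is a polytope. The purpose of this paper is to show that a rough crystal \emph{becomes} one, and does so in finite time.\\

The standard model for a crystal that relaxes by bulk diffusion is the Mullins--Sekerka flow \cite{MS}. We consider it in a torus $\T=\R^n/L\mathbb Z^n$ with $K\subset(-L/2,L/2)^n$. Formally, it reads
\begin{equation}\label{MS}
\partial_t\chi_{E(t)}=\Delta u\quad\text{in }\T,\qquad u=\kappa_f\quad\text{on }\partial E(t),
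\end{equation}
where $u$ is the chemical potential and $\kappa_f$ the crystalline mean curvature. This is the gradient flow of $\F$ for the norm $\|\varphi\|_{-1}=\|\nabla\Delta^{-1}\varphi\|_{L^2}$ on functions with zero mean. Following Luckhaus and Sturzenhecker \cite{LS} (see also \cite{AW}), given $E_0$ and $h>0$ we set $E^h_0=E_0$ and choose
\begin{equation}\label{scheme}
E^h_k\in\operatorname{argmin}\Big\{\F(E)+\frac1{2h}\big\|\chi_E-\chi_{E^h_{k-1}}\big\|_{-1}^2\colon |E|=|E_0|\Big\}.
\end{equation}
A \emph{flat flow} starting from $E_0$ is a family $(E(t))_{t\ge0}$ such that, along some sequence $h\to0$, the sets $E^h(t)=E^h_{\lfloor t/h\rfloor}$ converge to $E(t)$ in $L^1$ for every $t$. Flat flows exist for every set of finite perimeter $E_0$, by compactness.

A second way of reading \eqref{MS} is to \emph{postulate} that the crystal is a polytope, and to impose $u=\kappa_f$ only on average over each facet. Let $\mu_i^\a$ be the restriction of $|\sigma_i|^{-1}\HH$ to the $i$-th facet of $K^\a$. For small $\a$ there is a unique pair $(u^\a,\bb(\a))$ such that
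\begin{equation}\label{ua}
\Delta u^\a=\sum_{i=1}^Nb_i(\a)\,\mu_i^\a\quad\text{in }\T,\qquad \int u^\a\,d\mu_i^\a=\frac{\partial}{\partial a_i}\F(K^\a)\quad\forall\,i
\end{equation}
(see Lemma \ref{lem:ua}), and the fully faceted evolution is the system
\begin{equation}\label{ODE}
\dot\a=\bb(\a).
\end{equation}
Models of this kind were formulated by Gurtin and Matias \cite{GM} and analyzed by Rybka \cite{R} and by Giga and Rybka \cite{GR1}. In a one-phase model with a cylindrical Wulff shape, Giga and Rybka \cite{GR2} also gave conditions under which initially flat facets do not break. These works start from a crystal that is already faceted.

For the Euclidean perimeter, the long-time behavior of flat Mullins--Sekerka flows in dimensions two and three was studied in \cite{JMPS,JMOS}, and eventual smoothness in dimension three was obtained in \cite{MS3}. For crystalline energies, the closest result we know of is due to Kim \cite{K}. It concerns the area-preserving curvature flow in the plane, which is of second order, and shows that in the absence of bubbling the flat flow is eventually governed by a system of ordinary differential equations for its edges.\\

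Throughout the paper we assume that
\begin{equation}\label{hyp}
\text{$K=-K$, and every vertex of $K$ belongs to exactly $n$ facets.}
\end{equation}
The first condition says that $f$ is a norm. The second says that $K$ is \emph{simple}, which is true for a generic choice of the surface tensions of the facets. Cubes, hexagonal prisms, truncated octahedra and all symmetric polygons satisfy \eqref{hyp}. Our main result derives the faceted model \eqref{ODE} from the variational one.

\begin{thm}\label{main thm}
Assume \eqref{hyp}. There exist $\ez_0>0$ and $C>0$, depending only on $K$ and $L$, with the following property. Let $E_0\subset\T$ be a set of finite perimeter with
$$|E_0|=|K|,\qquad |E_0\Delta K|\le\ez_0,\qquad \F(E_0)\le\F(K)+\ez_0,$$
and let $E(t)$ be any flat flow starting from $E_0$. Then
$$E(t)=K^{\a(t)}\in\mathscr C(K)\qquad\text{for all }\ t\ge T:=C\big(\F(E_0)-\F(K)\big)^{\frac1{3n}}.$$
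For $t\ge T$ the vector $\a(t)$ solves \eqref{ODE} and $|\a(t)-\a_\infty|\le Ce^{-t/C}$, where $K^{\a_\infty}$ is a translate of $K$. Moreover, $\F(E^h(t))\to\F(E(t))$ for every $t\ge T$.
\end{thm}

No regularity and no uniform closeness are required of $E_0$, which may have infinitely many components, cavities and cracks. The last assertion says that the convergence of the energies, which is a hypothesis in \cite{LS}, holds from time $T$ on. If $E_0$ is already in $\mathscr C(K)$, the proof gives $T=0$.

\begin{cor}\label{cor main}
Assume \eqref{hyp}, and let $K^{\a}\in\mathscr C(K)$ with $|\a|$ small enough. Then there is exactly one flat flow starting from $K^{\a}$, and it is given by \eqref{ODE}. In particular, facets never break or bend.
\end{cor}

Theorem \ref{main thm} cannot be obtained by applying \cite{FZ} at each time. Uniformly in $h$, the sets $E_k^h$ are only known to be critical points, and their chemical potential is controlled in $H^1$ rather than in $L^\infty$. This matters, since chipping a corner off a cube changes the curvature only on a set of small capacity. We therefore need a stability theorem for critical points.

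We say that $w\in H^1(\T)$ is a \emph{potential} of $E$ if there is a Borel map $z\colon\partial^*E\to K$ with $z\cdot\nu_E=f(\nu_E)$ such that, for all smooth vector fields $\xi$,
\begin{equation}\label{GT}
\int_{\partial^*E}B:D\xi\,d\HH=\int_E\dv(w\xi)\,dx,\qquad\text{where}\quad B:D\xi=f(\nu_E)\dv\xi-\nu_E\cdot D\xi\,z .
\end{equation}
This is the weak form of the Gibbs--Thomson law $w=\kappa_f$. For instance, the constant $n-1$ is a potential of $K$.

\begin{thm}\label{stability}
Assume \eqref{hyp}. There exist $\ez_1>0$ and $C>0$, depending only on $K$ and $L$, with the following property. Let $|E|=|K|$, $|E\Delta K|\le\ez_1$, $\F(E)\le\F(K)+\ez_1$, and let $w$ be a potential of $E$. Then there is $K^\a\in\mathscr C(K)$ such that
$$\Big(|E\Delta K^\a|+|\F(E)-\F(K^\a)|\Big)^{1-\frac1{3n}}\le C\|w-u\|_{H^1}^2$$
for every function $u$ with $\|u-(n-1)\|_{W^{1,4n}}\le\ez_1$.
\end{thm}

With exponent $1$ on the left, as in the quantitative Alexandrov theorems of \cite{JMPS,JMOS}, an inequality of this type yields exponential decay. Any exponent below $1$ yields extinction in finite time. The freedom in the choice of $u$ is just as important: it allows us to take $u=u^\a$, and so to separate the fast motion towards $\mathscr C(K)$ from the slow motion along it. The resulting picture resembles finite-time extinction for total variation flows \cite{GK}.

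The main difficulty in Theorem \ref{stability} comes from thin cracks and films, which carry energy but almost no volume, and for which no monotonicity formula is available. Away from $\partial K$ we remove them by a Michael--Simon inequality for crystalline norms. Near $\partial K$ we flatten them by a normal variation, and then remove them by tangential variations, one face of $K$ at a time. Both conditions in \eqref{hyp} are used, and we do not know whether they can be dropped. The exponent $\frac1{3n}$ has not been optimized.\\

In Section 2 we study the system \eqref{ODE} and attach a polytope to each set close to $K$. Section 3 contains the proof of Theorem \ref{stability}, and Section 4 those of Theorem \ref{main thm} and Corollary \ref{cor main}. The Michael--Simon inequality is proved in the appendix.

\section{Associate a polytope and a potential to a set $E$}
Constants $C,c>0$ depend only on $K$ and $L$ and may change from line to line. We omit $d\HH$ in surface integrals and write $\nu$ for the outer normal. We fix
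$$\beta=\frac1{3n},\qquad p=4n,$$
and a smooth function $\eta\colon\R\to[0,1]$ with $\eta=1$ on $(-\infty,\frac12]$ and $\eta=0$ on $[1,\infty)$. By the Sobolev inequality,
\begin{equation}\label{sob}
\int_A|v|\le C|A|^{\frac12+\beta}\|v\|_{H^1}\qquad\forall\,A\subset\T .
\end{equation}

Since $K$ is simple, the vectors $\sigma_j$ of the facets through any given point of $\partial K$ are linearly independent. A partition of unity therefore gives smooth vector fields $\xi_1,\dots,\xi_N$, supported in $(-L/2,L/2)^n$, and open sets $U_j\supset F_j$ such that
\begin{equation}\label{xi}
\sigma_j\cdot\xi_i=\delta_{ij}\qquad\text{in }U_j .
\end{equation}
For small $\a$, the diffeomorphism
$$y(x)=x-\sum_ia_i\xi_i(x)$$
maps $K^\a$ onto $K$. The flow of $\xi_i$ changes $a_i$ at unit speed and leaves the other $a_j$ fixed. Hence, writing $\partial_i=\partial/\partial a_i$,
\begin{equation}\label{first var}
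\partial_i\int_{K^\a}\varphi=\int\varphi\,d\mu_i^\a=\int_{K^\a}\dv(\varphi\xi_i),\qquad \partial_i\F(K^\a)=\int_{\partial K^\a}f(\nu)\dv\xi_i .
\end{equation}

\begin{lem}\label{lem:ua}
For small $\a$, problem \eqref{ua} has a unique solution $(u^\a,\bb(\a))\in W^{1,p}(\T)\times\R^N$. The map $\bb$ is smooth, the map $\a\mapsto u^\a$ is continuous into $W^{1,p}$ and $C^1$ into $L^p$, and
$$\|u^\a-(n-1)\|_{W^{1,p}}\le C|\a|.$$
If $K^{\a(0)}\in\mathscr C(K)$ and $|\a(0)|$ is small, then the solution of \eqref{ODE} is global and stays in $\mathscr C(K)$. It satisfies $|\a(t)-\a_\infty|\le C|\a(0)|e^{-ct}$, where $K^{\a_\infty}$ is a translate of $K$.
\end{lem}

\begin{proof}
By \eqref{first var}, $\mu_i^\a\in W^{-1,p}$. The operator
$$(u,\bb)\mapsto\Big(\Delta u-\sum_i b_i\mu_i^0,\ \Big(\int u\,d\mu_i^0\Big)_i\Big)$$
from $W^{1,p}\times\R^N$ to $W^{-1,p}\times\R^N$ is Fredholm of index zero. Testing with $u$ shows that it is injective, so it is invertible. In the variable $y$, problem \eqref{ua} is a perturbation of this operator that depends smoothly on $\a$. Thus it has a unique solution, and $(u^\a\circ y^{-1},\bb(\a))$ is a smooth function of $\a$ with values in $W^{1,p}\times\R^N$. The Wulff inequality gives $\partial_i\F(K^\a)=(n-1)\partial_i|K^\a|$ at $\a=0$, so $u^0=n-1$. This proves the first part.

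The tangent vectors to $\mathscr C(K)$ at $\a$ are those $\bb'$ for which $\sum b_i'\mu_i^\a$ has zero mean. For them, \eqref{ua} gives
$$\sum_ib_i'\,\partial_i\F(K^\a)=-\Big\langle\sum_ib_i(\a)\mu_i^\a,\sum_ib_i'\mu_i^\a\Big\rangle_{-1}.$$
So \eqref{ODE} is the gradient flow of the smooth function $D(\a)=\F(K^\a)-\F(K)$ on $\mathscr C(K)$, for a metric comparable to the Euclidean one. By \eqref{FMP}, the Hessian of $D$ is positive transversally to the translates of $K$, hence $|\bb(\a)|^2\ge cD(\a)$. Along the flow we get $\dot D\le-cD$ and $\dot D\le-c\sqrt D\,|\dot\a|$. Since $D(\a)\le C|\a|^2$, the second part follows.
\end{proof}

Let $V_i$ be the cone over $F_i$ and $c_i$ the barycenter of $F_i$. We fix a small $r_0>0$ such that $(1+2r_0)K\subset(-L/2,L/2)^n$ and
$$\{f_*\le1+2r_0\}\cap\{\sigma_j\cdot x\ge1-4r_0\}\subset U_j\qquad\forall\,j.$$
One more smallness condition on $r_0$ appears in the proof of Lemma \ref{lem:coerc}. We also fix smooth functions $\phi_i\ge0$, compactly supported in the interior of $V_i\cap(1+2r_0)K$ and equal to $1$ near the segment $\{tc_i\colon|t-1|\le r_0\}$.

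We call $E$ \emph{$\ez$-close} if $|E|=|K|$, $|E\Delta K|\le\ez$ and $\F(E)\le\F(K)+\ez$. For such a set and $\ez$ small, we define $\a=\a(E)$ by
\begin{equation}\label{orth}
\int_{K^\a}\phi_i=\int_E\phi_i\qquad\forall\,i.
\end{equation}
The left-hand side is a smooth function of $a_i$ alone, with positive derivative. So $\a(E)$ is a smooth function of the numbers $\int_E\phi_i$, and $|\a|\le C\ez$. We do not require $|K^\a|=|K|$. We write
$$P=K^{\a},\qquad A=E\Delta P,\qquad \G(E)=\F(P)+\int_\T(\chi_E-\chi_P)\,u^{\a}.$$

Let $d$ be the function $f_*(y)-1$, truncated at the levels $\pm r_0$, and set
$$X=\eta\Big(\frac{|d|}{r_0}\Big)\frac y{1+d}.$$
Both are Lipschitz on $\T$, uniformly in $\a$. By \eqref{xi}, $d=\sigma_i\cdot x-1-a_i$ on the set $\{y\in V_i,\ |d|<r_0\}$. The field $X$ takes values in $K$, it satisfies $X\cdot\nu=f(\nu)$ on $\partial P=\{d=0\}$, and
\begin{equation}\label{divX}
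|\dv X-(n-1)|\le C(|\a|+|d|).
\end{equation}
Moreover, by the choice of $r_0$,
\begin{equation}\label{alt}
\text{for all $x$ and $j$,\quad either }\ x\in U_j\quad\text{or}\quad\sigma_j\cdot X(x)\le1-r_0 .
\end{equation}

We measure the distance from $E$ to $P$ in two ways. Let $\lambda$ be the measure $(f(\nu)-X\cdot\nu)\HH$ on $\partial^*E$, let $\tau=f(\nu)-|X\cdot\nu|$, and set
$$\cR=\lambda(\T),\qquad \cT=\int_{\partial^*E}\tau,\qquad \delta=\cR^\beta .$$
A thin crack parallel to a facet contributes to $\cR$, but is almost invisible to $\cT$. Since $K=-K$, we have $0\le\cT\le\cR$ and
\begin{equation}\label{tilt}
X\pm\zeta\in K\quad\Longrightarrow\quad|\zeta\cdot\nu|\le\tau .
\end{equation}
For every Lipschitz function $\varphi$, the divergence theorem gives
\begin{equation}\label{calib}
\int_{\partial^*E}\varphi f(\nu)=\int_{\partial P}\varphi f(\nu)+\int\varphi\,d\lambda+\int_\T(\chi_E-\chi_P)\dv(\varphi X).
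\end{equation}
Taking $\varphi=1$ we get $\cR\le C\ez$. Taking $\varphi=\min\{|d|,s\}$ with $0<s\le r_0$ we get
\begin{equation}\label{height}
\int_{\partial^*E}\min\{|d|,s\}\le C(s\cR+|A|).
\end{equation}
Consequently the function $\chi_A\,(1-\eta(|d|/s))$ has total variation at most $C(\cR+|A|/s)$. It vanishes on most of $\T$, so the Sobolev inequality yields
\begin{equation}\label{far vol}
|A\cap\{|d|\ge s\}|\le C\big(\cR+|A|/s\big)^{\frac n{n-1}}.
\end{equation}

The next lemma is a version of the linear stability inequality of \cite{FZ}. The slicing argument is the one of \cite[Section 3.2]{FZ}; we need the additional observation that it only involves $\cT$.

\begin{lem}\label{lem:coerc}
If $E$ is $\ez$-close and $\ez$ is small, then
\begin{equation}\label{coerc}
|A|\le C(\cT+\delta\cR)\le C\cR,\qquad |A\cap\{|d|\ge\delta\}|\le C\delta\cR,
\end{equation}
and
\begin{equation}\label{equiv}
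\tfrac12\cR\le\F(E)-\G(E)\le2\cR,\qquad \cR\le4\big(\F(E)-\F(K)\big).
\end{equation}
\end{lem}

\begin{proof}
Fix $i$ and let $r=r_0/2$. For $|s|<r$ the slice $\Omega_s=\{y\in V_i,\ d=s\}$ is a polytope parallel to $F_i$, and $X$ maps it onto $F_i$ in a uniformly bi-Lipschitz way. Let $g(s)$ be the mean value of $\chi_E$ on $\Omega_s$, and let $\nu'$ be the component of $\nu$ parallel to $F_i$. By \eqref{tilt},
$$\tau\ge c\,|\nu'|\dist(x,\partial\Omega_s)\qquad\text{on }\Omega_s .$$
We use the coarea formula \cite[Theorems 18.8 and 18.11]{M} and, on each slice, the weighted Poincar\'e inequality $\int_\Omega|\varphi-\bar\varphi|\le C\int_\Omega\dist(x,\partial\Omega)\,d|D\varphi|$ of \cite{BS}. This gives
\begin{equation}\label{slices}
\int_{-r}^r\int_{\Omega_s}|\chi_E-g(s)|\,ds\le C\cT,\qquad\text{and in particular}\qquad\int_{-r}^rg(1-g)\,ds\le C\cT .
\end{equation}

Next we apply the divergence theorem to $X$ in $E\cap\{y\in V_i,\ s_1<d<s_2\}$. For a.e. $s_1<s_2$ in $(-r,r)$ we obtain
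$$g(s_2)-g(s_1)\le C\int_{\partial^*E}(X\cdot\nu)_-+C(r_0+|\a|)\le C(\cR+r_0+|\a|),$$
with $C$ independent of $r_0$. If $r_0$ and $\ez$ are small, the right-hand side is at most $\frac12$. So either $g\le\frac34$ a.e. in $(0,r)$, or $g\ge\frac14$ a.e. in $(-r,0)$. By \eqref{slices}, one of the two integrals
$$\int_0^rg\,m\,ds,\qquad\int_{-r}^0(1-g)\,m\,ds,\qquad\text{where }\ m(s)=\int_{\Omega_s}\phi_i\in[c,C],$$
is then at most $C\cT$. By \eqref{orth} and \eqref{slices}, they differ by at most $C\cT+C|A\cap\{|d|\ge r\}|$. Their sum controls the measure of $A\cap\{y\in V_i,\ |d|<r\}$. Summing over $i$ and using \eqref{far vol}, we find
$$|A|\le C\cT+C(\cR+|A|)^{\frac n{n-1}}.$$
This proves the first estimate in \eqref{coerc}. If $\cR=0$ it gives $E=P$. Otherwise, note that
\begin{equation}\label{delta3}
(\cR/\delta)^{\frac1{n-1}}\le\delta^3,
\end{equation}
so the second estimate follows from \eqref{far vol}.

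By \eqref{calib}, $\F(E)-\G(E)-\cR=\int(\chi_E-\chi_P)(\dv X-u^\a)$. By \eqref{divX}, Lemma \ref{lem:ua} and \eqref{coerc}, this is at most $C(|\a|+\delta)\cR$ in absolute value. Finally, the Wulff inequality gives $\F(P)\ge\F(K)+(n-1)(|P|-|E|)-C|A|^2$. Hence $\G(E)\ge\F(K)-C\ez\cR$, and \eqref{equiv} follows.
\end{proof}

\section{Proof of Theorem \ref{stability}}
Let $E$ be $\ez$-close with $\ez$ small, and let $w$ be a potential of $E$. By \eqref{coerc} we may assume that $\cR>0$. We set
$$J=\int_A\big(|w-(n-1)|+\delta|\nabla w|\big)\,dx .$$
We shall test \eqref{GT} with fields satisfying $\xi\cdot\nu=0$ on $\partial P$. For such fields,
\begin{equation}\label{GT2}
\int_{\partial^*E}B:D\xi=\int_\T(\chi_E-\chi_P)\dv(w\xi).
\end{equation}

\subsection{Estimate away from the polytope}
We first show that
\begin{equation}\label{aim 1}
\HH\big(\partial^*E\cap\{|d|\ge2\delta\}\big)\le C(\delta\cR+J).
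\end{equation}
Choose a bounded number of smooth functions $0\le\varphi\le1$, each supported in a coordinate chart of $\T$ and in $\{|d|\ge\delta\}$, with $|\nabla\varphi|\le C/\delta$, whose sum is $1$ on $\{|d|\ge2\delta\}$. By \eqref{height} and \eqref{coerc}, the set $\Sigma=\partial^*E\cap\{|d|\ge\delta\}$ has area at most $C\cR/\delta$. Applying \eqref{GT2} to $\varphi\xi$, we get for all $\xi$
$$\Big|\int_\Sigma\varphi\,B:D\xi\Big|\le\alpha_1\|D\xi\|_\infty+\alpha_0\|\xi\|_\infty,$$
where, by \eqref{coerc},
$$\alpha_1=C\int_{A\cap\{|d|\ge\delta\}}|w|\le C(\delta\cR+J),\qquad\alpha_0=C\int_A|\nabla w|+\frac C\delta\Big(\alpha_1+\frac\cR\delta\Big).$$
Proposition \ref{prop:MS} and \eqref{delta3} give $\int_\Sigma\varphi\le C(\alpha_1+\delta^3\alpha_0)\le C(\delta\cR+J)$. Summing over $\varphi$ proves \eqref{aim 1}.

\subsection{Estimate on $\cT$}
We now show that
\begin{equation}\label{aim 2}
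\cT+|A|\le C(\delta\cR+J).
\end{equation}
Let $\psi(s)=s\,\eta(|s|/4\delta)$ and $\xi=\psi(d)X$. This field is Lipschitz and vanishes on $\partial P$. Where $y\in V_i$ we have
$$D\xi=\frac{\psi}{1+d}\,Dy+\Big(\psi'-\frac\psi{1+d}\Big)X\otimes\sigma_i,\qquad Dy={\rm Id}+O(|\a|).$$
So for a.e. such $x$, and for every unit vector $\nu$ and every $z\in K$ with $z\cdot\nu=f(\nu)$,
$$B:D\xi=\frac\psi{1+d}\Big((n-1)f(\nu)+O(|\a|)\Big)+\Big(\psi'-\frac\psi{1+d}\Big)\Big(f(\nu)-(X\cdot\nu)(\sigma_i\cdot z)\Big).$$
The last factor is at least $\tau$, because $|\sigma_i\cdot z|\le1$. Its coefficient equals $1/(1+d)$ where $|d|<2\delta$. Therefore
$$B:D\xi\ge(n-1)\,\xi\cdot\nu+\frac\tau2-C\delta\big(f(\nu)-X\cdot\nu\big)-C(|\a|+\delta)|\psi(d)|-C\chi_{\{|d|\ge2\delta\}}.$$
For fixed $\nu$, the right-hand side is lower semicontinuous in $x$. We may thus test \eqref{GT} with mollifications of $\xi$ and pass to the limit by Fatou's lemma. Using \eqref{height} with $s=4\delta$ and \eqref{aim 1}, we obtain
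$$\frac\cT2\le\int_E\dv\big((w-(n-1))\xi\big)+C(|\a|+\delta)|A|+C(\delta\cR+J).$$
The same integral over $P$ vanishes, and $|\xi|\le C\delta$, $|D\xi|\le C$. So the integral over $E$ is at most $CJ$. Since $|A|\le C(\cT+\delta\cR)$ and $|\a|+\delta$ is small, \eqref{aim 2} follows.

\subsection{Estimate on $\cR$}
Our third claim is that, for $\ez$ small enough,
\begin{equation}\label{aim 3}
\cR\le CQ,\qquad\text{where }\ Q=\cT+|A|+J/\delta .
\end{equation}
Suppose not. Then there is a sequence of sets and potentials, whose index we omit, along which $\ez\to0$ and $Q=o(\cR)$. By \eqref{aim 1}, a subsequence of the measures $\lambda/\cR$ converges to a probability measure $\lambda_\infty$ on $\partial K$. By \eqref{height} and \eqref{aim 1},
\begin{equation}\label{small height}
\int_{\partial^*E}|d|=o(\cR),
\end{equation}
and by \eqref{GT2},
\begin{equation}\label{tangential}
\Big|\int_{\partial^*E}B:D\xi\Big|\le CQ\,\|\xi\|_{C^1}\qquad\text{whenever $\xi\cdot\nu=0$ on $\partial P$.}
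\end{equation}
We shall reach a contradiction by proving that $\lambda_\infty=0$. In the next two steps, constants may also depend on the point $x_0$ and on the cut-off functions, all of which are fixed along the sequence.

\medskip
\noindent\emph{Step 1: facets.} Let $x_0$ be in the relative interior of $F_i$, and let $\pi x=x-(\sigma_i\cdot x)x_0$ be the projection onto $\sigma_i^\perp$ along $x_0$. Take nonnegative smooth cut-off functions $\varphi$ on $\sigma_i^\perp$ and $\kappa$ on $\R$, with small supports, equal to $1$ near $0$ and near $1$ respectively. Given a smooth $\zeta\colon\sigma_i^\perp\to\sigma_i^\perp$, set
$$\xi(x)=\kappa(\sigma_i\cdot x)\,(\varphi\zeta)(\pi x),\qquad\text{so that}\qquad\dv\xi=\kappa(\sigma_i\cdot x)\,\dv(\varphi\zeta)(\pi x).$$
This field is tangent to $\partial P$. On its support, $X$ stays in a compact subset of the relative interior of $F_i$, so $|\nu'|\le C\tau$ by \eqref{tilt}. There we have
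$$B:D\xi=f(\nu)\dv\xi+O(\tau)\|\zeta\|_{C^1},\qquad f(\nu)=x_0\cdot\nu+2(X\cdot\nu)_-+O(\tau).$$
The term $x_0\cdot\nu$ contributes
$$\int_{\partial^*E}(x_0\cdot\nu)\dv\xi=\int_E\kappa'(\sigma_i\cdot x)\dv(\varphi\zeta)(\pi x)\,dx=O(|A|)\|\zeta\|_{C^1},$$
because the corresponding integral over $P$ is zero. Let $\theta$ be the image under $\pi$ of the measure $\kappa\,(\varphi\circ\pi)(X\cdot\nu)_-\HH$ on $\partial^*E$. From \eqref{tangential} we get
$$\Big|\int\dv\zeta\,d\theta\Big|\le CQ\,\|D\zeta\|_\infty+C(Q+\cR)\|\zeta\|_\infty .$$
The measure $\theta$ is concentrated on the projection of $\partial^*E\cap\{X\cdot\nu<0\}$, a set of area at most $C\cR$. Lemma \ref{lem:const} then bounds the mass of $\theta$ by $CQ+C\cR^{\frac n{n-1}}=o(\cR)$. Since $\lambda$ has density $\tau+2(X\cdot\nu)_-$, it follows that $\lambda_\infty$ vanishes near $x_0$.

\medskip
\noindent\emph{Step 2: lower-dimensional faces.} Among the faces of $K$ whose relative interior has positive $\lambda_\infty$-measure, let $G$ be one of maximal dimension $k$. By Step 1, $k\le n-2$. Take a small ball $\Omega$ with $\lambda_\infty(\Omega)>0$, centered at a point $x_0$ of the relative interior of $G$. In $\Omega$ the measure $\lambda_\infty$ is concentrated on $G$.

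Given $\varphi\in C_c^\infty(\Omega)$ and $q\in G$, let $q^\a=y^{-1}(q)$ and $\xi=\varphi(x)(x-q^\a)$. Every facet of $P$ that meets $\Omega$ contains $q^\a$, so $\xi$ is tangent to all the faces of $P$. We compute
$$B:D\xi=f(\nu)\,\Phi-\big(\nu\cdot(x-q^\a)\big)(z\cdot\nabla\varphi),\qquad\Phi=(n-1)\varphi+(x-q^\a)\cdot\nabla\varphi .$$
On each facet of $P$, $\Phi$ is the tangential divergence of $\xi$. Hence $\int_{\partial P}f(\nu)\Phi=0$.

To bound the other term, consider in $\Omega$ the vector $\zeta=x-q^\a-d(x)X(x)$. If $F_j\supset G$, then $\sigma_j\cdot\zeta=\sigma_j\cdot X-1$ by \eqref{xi}. For the remaining $j$ we have $\sigma_j\cdot X\le1-c$ in $\Omega$. Thus $X\pm c\zeta\in K$, and \eqref{tilt} gives
$$|\nu\cdot(x-q^\a)|\le C(\tau+|d|).$$
We now combine \eqref{calib}, \eqref{small height} and \eqref{tangential}, divide by $\cR$ and pass to the limit:
$$\int\big[(n-1)\varphi+(x-q)\cdot\nabla\varphi\big]\,d\lambda_\infty=0\qquad\forall\,\varphi\in C_c^\infty(\Omega),\ q\in G.$$
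Subtracting this identity for two values of $q$, we see that $\lambda_\infty$ is a constant multiple of $\mathcal H^k$ on $G\cap\Omega$. An integration by parts then gives $(n-1-k)\int\varphi\,d\lambda_\infty=0$. This contradicts $\lambda_\infty(\Omega)>0$ and proves \eqref{aim 3}.

\subsection{Conclusion}
Inserting \eqref{aim 2} into \eqref{aim 3}, and the result back into \eqref{aim 2}, we get
$$\cR\le CJ/\delta,\qquad|A|\le CJ .$$
Let $\|u-(n-1)\|_{W^{1,p}}\le\ez'$ and $v=w-u$. Recall that $W^{1,p}\subset L^\infty$ and $|A|^\beta\le C\delta$. By H\"older's inequality and \eqref{sob},
$$J\le C\ez'|A|+C\delta M,\qquad M=\max\big\{|A|^{1-\frac1p},\,|A|^{\frac12}\|v\|_{H^1}\big\}.$$
So, if $\ez'$ is small,
$$|A|\le C\delta M\qquad\text{and}\qquad\cR\le CM.$$
If $M=|A|^{1-1/p}$, then $|A|\le C\delta^p$ and $\delta^{3n}=\cR\le C\delta^{4n-1}$, which is impossible for small $\delta$. Hence $M=|A|^{1/2}\|v\|_{H^1}$. It follows that $|A|^{1/2}\le C\delta\|v\|_{H^1}$ and $\cR\le C\delta\|v\|_{H^1}^2$, that is,
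\begin{equation}\label{key}
\cR^{1-\beta}\le C\|w-u\|_{H^1}^2 .
\end{equation}
By \eqref{coerc} and \eqref{calib}, $|E\Delta P|+|\F(E)-\F(P)|\le C\cR$. The same bound holds for the dilate of $P$ with volume $|K|$, since the dilation factor is $1+O(|A|)$. This proves Theorem \ref{stability}.\qed

\section{Proof of Theorem \ref{main thm} and Corollary \ref{cor main}}
We use the sharp energy dissipation inequality, as Hensel and Stinson \cite{HS} do for the isotropic flow, together with a relative energy, in the spirit of \cite{FHLS}. We begin with the Euler--Lagrange equation of the scheme.

\begin{lem}\label{lem:EL}
Let $s>0$ and $|E'|=|K|$, and let $E$ minimize $\F(E)+\frac1{2s}\|\chi_E-\chi_{E'}\|_{-1}^2$ among sets of volume $|K|$. Then $E$ has a potential $w$ with $\|\nabla w\|_{L^2}=s^{-1}\|\chi_E-\chi_{E'}\|_{-1}$.
\end{lem}

\begin{proof}
Let $w_0\in C^1(\T)$ solve $s\Delta w_0=\chi_E-\chi_{E'}$. If $\int_E\dv\xi=0$, there are diffeomorphisms ${\rm id}+t\xi+O(t^2)$ that map $E$ to sets $E_t$ of the same volume. We have $|E_t\Delta E|\le C(E,\xi)|t|$, so $\|\chi_{E_t}-\chi_E\|_{-1}^2=o(t)$ by \eqref{sob} and duality. Differentiating at $t=0^+$ we obtain
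$$\int_E\dv(w_0\xi)\le\max_z\int_{\partial^*E}\big(f(\nu)\dv\xi-\nu\cdot D\xi\,z\big).$$
Here $z$ ranges over the Borel maps $\partial^*E\to K$ with $z\cdot\nu=f(\nu)$, which form a convex and weakly$^*$ compact subset of $L^\infty(\partial^*E)$. By the Hahn--Banach theorem, a single $z$ gives equality for all $\xi$ with $\int_E\dv\xi=0$. These fields form a hyperplane, so \eqref{GT} holds with $w$ equal to $w_0$ plus a constant.
\end{proof}

The next lemma says that a set dissipates more than its polytope, by an amount much larger than the difference of their energies.

\begin{lem}\label{lem:slope}
Let $E$ be $\ez$-close with $\ez$ small, let $w$ be a potential of $E$, and let $\a=\a(E)$. Then
$$\|\nabla w\|_{L^2}^2\ge\|\nabla u^\a\|_{L^2}^2+c\big(\F(E)-\G(E)\big)^{1-\beta}.$$
\end{lem}

\begin{proof}
Let $v=w-u^\a$. We test \eqref{GT} with $\xi_i$. By \eqref{xi}, $\sigma_j\cdot D\xi_i\,z=0$ in $U_j$. Hence $X\pm c\,D\xi_i\,z\in K$ by \eqref{alt}, and $|\nu\cdot D\xi_i\,z|\le C\tau$ by \eqref{tilt}. Using \eqref{calib}, \eqref{coerc} and \eqref{first var}, we find
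$$\int_{\partial^*E}B:D\xi_i=\int_{\partial P}f(\nu)\dv\xi_i+O(\cR)=\int u^\a\,d\mu_i^\a+O(\cR).$$
On the other hand, $\int_P\dv(w\xi_i)=\int w\,d\mu_i^\a$. Therefore
$$m:=\max_i\Big|\int v\,d\mu_i^\a\Big|\le C\cR+C\int_A(|w|+|\nabla w|)\le C\cR^{1-\frac1p}+C\cR^{\frac12}\|v\|_{H^1}.$$
By the Poincar\'e and trace inequalities, $\|v\|_{H^1}\le C(\|\nabla v\|_{L^2}+m)$. Since $\cR$ is small, \eqref{ua} and Young's inequality give
\begin{align*}
\|\nabla w\|_{L^2}^2-\|\nabla u^\a\|_{L^2}^2&=\|\nabla v\|_{L^2}^2-2\sum_ib_i(\a)\int v\,d\mu_i^\a\\
&\ge c\|v\|_{H^1}^2-C(m^2+m)\ge c\|v\|_{H^1}^2-C\cR^{1-\frac1p}.
\end{align*}
We conclude by \eqref{key} with $u=u^\a$ and by \eqref{equiv}, because $\frac1p<\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main thm} and Corollary \ref{cor main}]
Fix a small $\ez>0$ for which the previous results hold, and let $\ez_0\ll\ez$. The functions $\F(E^h(\cdot))$ are nonincreasing. By Helly's theorem, a subsequence converges pointwise to a nonincreasing function $e$ with $e(0)=\F(E_0)$ and $e(t)\ge\F(E(t))$.

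\medskip
\noindent\emph{Step 1: the dissipation inequality.} For $t=(k-1)h+s$ with $0<s\le h$, let $\widetilde E^h(t)$ be a minimizer in \eqref{scheme} with the factor $\frac1{2h}$ replaced by $\frac1{2s}$, equal to $E_k^h$ if $s=h$. Let $w^h(t)$ be its potential from Lemma \ref{lem:EL}. These are De Giorgi's variational interpolants. By \cite[Lemma 3.1.2 and Theorem 3.1.4]{AGS}, they satisfy $\F(E_k^h)\le\F(\widetilde E^h(t))\le\F(E^h_{k-1})$ and
\begin{equation}\label{DG}
\F(E_k^h)+\frac1{2h}\big\|\chi_{E_k^h}-\chi_{E_{k-1}^h}\big\|_{-1}^2+\frac12\int_{(k-1)h}^{kh}\|\nabla w^h\|_{L^2}^2\,dt\le\F(E_{k-1}^h).
\end{equation}
In particular $\partial_t\chi_{E(t)}=\Delta u(t)$ for some $u$ with $\int_0^\infty\|\nabla u\|_{L^2}^2\,dt\le C$. The interpolation inequality $\|\varphi\|_{L^1}^2\le C\|\varphi\|_{-1}\|\varphi\|_{BV}$ then gives
\begin{equation}\label{holder}
|E(t)\Delta E(t')|\le C|t-t'|^{1/4}.
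\end{equation}
It also shows that $\widetilde E^h(t)\to E(t)$ in $L^1$. Moreover $\F(\widetilde E^h(t))\to e(t)$ at every continuity point of $e$.

Let $t^*\in(0,\infty]$ be the first time at which $|E(t)\Delta K|=\ez$. For $t<t^*$ set
$$\a(t)=\a(E(t)),\qquad\cE(t)=e(t)-\G(E(t)).$$
By Lemma \ref{lem:coerc},
\begin{equation}\label{controls}
c\,|E(t)\Delta K^{\a(t)}|\le\cE(t)\le C\ez,\qquad\cE(0)\le8\big(\F(E_0)-\F(K)\big).
\end{equation}
Lemma \ref{lem:slope} applies to $\widetilde E^h(t)$ for small $h$. Both $\a(\cdot)$ and $\G$ are continuous in $L^1$. Summing \eqref{DG} and using lower semicontinuity and Fatou's lemma, we get for all $0\le t_1<t_2<t^*$
\begin{equation}\label{EDI}
e(t_2)+\frac12\int_{t_1}^{t_2}\Big(\|\nabla u\|_{L^2}^2+\|\nabla u^{\a}\|_{L^2}^2+c\,\cE^{1-\beta}\Big)dt\le e(t_1).
\end{equation}

\medskip
\noindent\emph{Step 2: extinction of $\cE$.} By \eqref{orth}, $\a(t)$ is absolutely continuous and $|\dot\a|\le C\|\nabla u\|_{L^2}$. By \eqref{first var} and \eqref{ua},
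$$\partial_i\Big(\F(K^\a)-\int_{K^\a}u^\a\Big)=-\int_{K^\a}\partial_iu^\a .$$
Recall that $\a\mapsto u^\a$ is continuous into $H^1$ and $C^1$ into $L^p$. Hence $\G(E(t))$ is absolutely continuous, and
$$\frac d{dt}\G(E(t))=-\int_\T\nabla u\cdot\nabla u^\a+\sum_i\dot a_i\int_\T(\chi_{E(t)}-\chi_{K^\a})\,\partial_iu^\a .$$
By H\"older's inequality and \eqref{controls}, the last sum is bounded in absolute value by
$$C\big(1+\|\nabla(u-u^\a)\|_{L^2}\big)\,\cE^{1-\frac1p}\le\frac14\|\nabla(u-u^\a)\|_{L^2}^2+C\cE^{1-\frac1p}.$$
We integrate in time, subtract from \eqref{EDI} and complete the square. Since $\frac1p<\beta$ and $\ez$ is small, we arrive at
\begin{equation}\label{extinction}
\cE(t_2)+\int_{t_1}^{t_2}\Big(\frac14\|\nabla(u-u^\a)\|_{L^2}^2+c\,\cE^{1-\beta}\Big)dt\le\cE(t_1).
\end{equation}
So $\cE$ is nonincreasing, and after any time $t$ it is halved within a further time $C\cE(t)^\beta$. Summing a geometric series, we get $\cE(t)=0$ for $T_0\le t<t^*$, where $T_0=C\cE(0)^\beta$.

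\medskip
\noindent\emph{Step 3: the faceted regime.} By \eqref{controls} and \eqref{holder}, on $[0,T_0]$ we have $|E(t)\Delta K|\le C\ez_0^{\beta/4}$. Thus $T_0<t^*$ if $\ez_0$ is small. On $[T_0,t^*)$, \eqref{controls} gives $E(t)=K^{\a(t)}$, and \eqref{extinction} gives $\nabla u=\nabla u^\a$ a.e. Therefore
$$\sum_i\dot a_i\,\mu_i^\a=\partial_t\chi_{K^\a}=\Delta u^\a=\sum_ib_i(\a)\,\mu_i^\a,$$
which is \eqref{ODE}. By Lemma \ref{lem:ua}, $|\a(t)|\le C|\a(T_0)|\le C\ez_0^{\beta/4}$ on this interval. Hence $t^*=\infty$, and the same lemma gives the exponential convergence.

The bound on $T_0$ follows from \eqref{controls}. For $t\ge T_0$ we have $e(t)=\G(E(t))=\F(E(t))$, whatever subsequence was chosen at the start, so $\F(E^h(t))\to\F(E(t))$. This proves Theorem \ref{main thm}. If $E_0=K^\a$, then $\a(E_0)=\a$ and $\cE(0)=0$. So $T_0=0$, and Corollary \ref{cor main} follows from uniqueness for \eqref{ODE}.
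\end{proof}

\appendix
\section{A Michael--Simon inequality for crystalline norms}
We write $\|\theta\|$ for the total variation of a measure $\theta$. The first lemma is a quantitative form of Allard's constancy lemma \cite{Al}. The use of a weak-type estimate in this context goes back to him; see also \cite{DR}.

\begin{lem}\label{lem:const}
Let $\theta\ge0$ be a finite measure on $\R^k$, concentrated on a measurable set $S$ with $|S|<\infty$. Assume that
$$\Big|\int\dv\zeta\,d\theta\Big|\le\alpha_1\|D\zeta\|_\infty+\alpha_0\|\zeta\|_\infty$$
for all smooth vector fields $\zeta$ with finite $C^1$ norm. Then $\|\theta\|\le C(k)\big(\alpha_1+|S|^{1/k}\alpha_0\big)$.
\end{lem}

\begin{proof}
By scaling, it suffices to show that $\|\theta\|\le C(\alpha_1+\alpha_0)$ when $|S|\le\frac12$. Let $\bar\theta$ be the image of $\theta$ in $\R^k/\mathbb Z^k$. By the Hahn--Banach and Riesz theorems, $\nabla\bar\theta=\dv G_1+G_0$ for some measures with $\|G_j\|\le C\alpha_j$. Denoting mollification at scale $s$ by a superscript, we have
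$$\bar\theta^s-\|\theta\|=\Delta^{-1}\dv\dv G_1^s+\Delta^{-1}\dv G_0^s .$$
Both operators on the right are of weak type $(1,1)$. Hence
$$\|\theta\|\,\big|\{\bar\theta^s<\|\theta\|/2\}\big|\le C(\alpha_1+\alpha_0).$$
As $s\to0$, $\bar\theta^s\to0$ a.e. outside the image of $S$, and so on a set of measure at least $\frac12$.
\end{proof}

For the rest of the appendix we work in the following setting. The set $\Sigma\subset\R^n$ is bounded and Borel, with $\HH(\Sigma)<\infty$, and $m\ge0$ is a finite measure concentrated on $\Sigma$. The maps $\nu\colon\Sigma\to\mathbb S^{n-1}$ and $z\colon\Sigma\to K$ are Borel, with $z\cdot\nu=f(\nu)$. The matrix $B=f(\nu){\rm Id}-\nu\otimes z$ satisfies
\begin{equation}\label{almost stat}
\Big|\int B:D\xi\,dm\Big|\le\alpha_1\|D\xi\|_\infty+\alpha_0\|\xi\|_\infty\qquad\forall\,\xi\in C_c^\infty(\R^n;\R^n).
\end{equation}
By a cut-off argument, the same then holds for all smooth $\xi$ with finite $C^1$ norm.

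\begin{prop}\label{prop:MS}
In this setting, $\|m\|\le C(K)\big(\alpha_1+\HH(\Sigma)^{\frac1{n-1}}\alpha_0\big)$.
\end{prop}

Michael--Simon inequalities for differentiable anisotropies were proved by De Philippis and Pigati \cite{DP} for surfaces in $\R^3$. We understand that they have recently been extended much further, building on work of Gennaioli and Rindler on concentrations of divergence-free fields. We claim no priority for the underlying principle, namely that such a field cannot concentrate as long as its averages are invertible. Since we need a non-differentiable $f$ and the term $\alpha_1$, we give a complete proof. The first step provides the invertibility.

\begin{lem}\label{lem:flat}
In the same setting, for every unit vector $e$,
$$\|m\|\le C(K)\Big(\Big|\int Be\,dm\Big|+\alpha_1+\HH(\Sigma)^{\frac1{n-1}}\alpha_0\Big).$$
\end{lem}

\begin{proof}
If the inequality holds for one $e$, it holds with twice the constant for all nearby vectors. By compactness we may therefore fix $e$ and let the constants depend on it. We normalize $f(e)=1$. Let $G=K\cap\{x\cdot e=1\}$, let $x_0$ be in the relative interior of this face, and let $W\subset e^\perp$ be the span of $G-x_0$.

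The matrix $B$ is unchanged if $(\nu,z)$ is replaced by $(-\nu,-z)$, so we may assume $x_0\cdot\nu\ge0$. Then
$$\tau_e:=x_0\cdot Be=\big(f(\nu)-x_0\cdot\nu\big)+(x_0\cdot\nu)(1-z\cdot e)\ge\max\Big\{f(\nu)-x_0\cdot\nu,\ \tfrac12f(\nu)(1-z\cdot e)\Big\}.$$
The first bound shows that the projection of $\nu$ onto $W$ has length at most $C\tau_e$. Since $K$ is a polytope, the second gives $\dist(z,G)\le C\tau_e$.

Let $\pi$ be the projection onto $e^\perp$ along $x_0$. For $\Lambda\ge1$, let $R$ be the linear map of $e^\perp$ that divides the vectors of $W$ by $\Lambda$ and fixes those orthogonal to $W$. Given $\zeta\colon e^\perp\to e^\perp$, set $\xi(x)=R^{-1}\zeta(R\pi x)$. Then $\dv\xi=(\dv\zeta)(R\pi x)$, and
$$|\nu\cdot D\xi\,z|\le C(1+\Lambda\tau_e)(\Lambda^{-1}+\tau_e)\|D\zeta\|_\infty\le C(\Lambda^{-1}+\Lambda\tau_e)\|D\zeta\|_\infty .$$
We insert $\xi$ in \eqref{almost stat} and apply Lemma \ref{lem:const} to the image of $f(\nu)m$ under $R\pi$. This measure is concentrated on a set of area at most $C\HH(\Sigma)$, so
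$$\|m\|\le\frac C\Lambda\|m\|+C\Lambda\Big(\int\tau_e\,dm+\alpha_1+\HH(\Sigma)^{\frac1{n-1}}\alpha_0\Big).$$
It remains to choose $\Lambda$ large.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:MS}]
By scaling, it suffices to reach a contradiction from
$$\|m\|=1,\qquad\max\{\alpha_0,\alpha_1,\HH(\Sigma)\}\le\ez,$$
when $\ez=\ez(K)$ is small. By \eqref{almost stat}, $\dv(Bm-G_1)=G_0$ for some measures with $\|G_j\|\le C\ez$. Let $\varsigma=|G_0|+|G_1|+\HH\llcorner\Sigma$, so that $\|\varsigma\|\le C\ez$. Let $\Gamma_t$ be the heat kernel, and define on $\R^n\times(0,1]$
$$\rho=(m+\varsigma)*\Gamma_t,\qquad \ell=\log\rho,\qquad\omega=\frac{\varsigma*\Gamma_t}\rho,\qquad M=\frac{(Bm-G_1)*\Gamma_t}\rho .$$
Then $0\le\omega\le1$, $|M|\le C$ and $\int\rho\,\omega\,dx\le C\ez$. By Jensen's inequality, $\int\rho|\nabla \ell|^4dx\le Ct^{-2}$. From $\dv(\rho M)=G_0*\Gamma_t$ we get
\begin{equation}\label{Mgrad}
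|M\nabla \ell|\le C(1+|\nabla M|).
\end{equation}
Let $q$ be $\omega$ or an entry of $M$. Both $\rho$ and $\rho q$ solve the heat equation. For a smooth function $\Theta(q,\ell)$, bounded together with its derivatives on the range of $(q,\ell)$, a direct computation gives
\begin{equation}\label{heat}
\frac d{dt}\int\rho\,\Theta\,dx=-\int\rho\Big(\Theta_{qq}|\nabla q|^2+2\Theta_{q\ell}\nabla q\cdot\nabla \ell+(\Theta_{\ell\ell}+\Theta_\ell)|\nabla \ell|^2\Big)dx .
\end{equation}
The choice $\Theta=q^2$ yields
\begin{equation}\label{energy}
\int_0^1\!\!\int\rho|\nabla M|^2\le C,\qquad\int_0^1\!\!\int\rho|\nabla\omega|^2\le C\ez .
\end{equation}

For $\Lambda$ large, let $\mathcal O=\{\omega\le e^{-\Lambda},\ \rho\le e^\Lambda\}$. We claim that
\begin{equation}\label{fisher}
\iint_{\mathcal O}\rho|\nabla \ell|^2\le C,\qquad\text{with $C$ independent of $\Lambda$.}
\end{equation}
Split off the tail $\Gamma_t'=\Gamma_t\,\eta(t^{\frac n2-\frac14}\Gamma_t)$ of the heat kernel. It satisfies $\int\Gamma'_t\le\int\min\{\Gamma_1,t^{1/4}\}\le Ct^{1/8}$. Fix $(x,t)\in\mathcal O$ with $t$ small, and let $\gamma=(\Gamma_t-\Gamma'_t)(x-\cdot)$. On the support of $\gamma$ we have $\Gamma_t(x-\cdot)\ge\frac12t^{\frac n2-\frac14}$. Since $\varsigma*\Gamma_t(x)=\omega\rho\le1$, it follows that
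$$\HH(\Sigma\cap\operatorname{spt}\gamma)\le2t^{\frac{n-1}2+\frac14},\qquad|\nabla\gamma|\le Ct^{-\frac12}|\log t|^{\frac12}\,\Gamma_t(x-\cdot).$$
The measure $\gamma m$ thus satisfies \eqref{almost stat} with $\alpha_1=C\omega\rho$ and $\alpha_0=Ct^{-1/2}|\log t|^{1/2}\rho$, all functions being evaluated at $(x,t)$. Also,
$$\big|\,\|\gamma m\|-\rho\,\big|+\Big|\int\gamma B\,dm-\rho M\Big|\le C(\omega\rho+m*\Gamma'_t).$$
Lemma \ref{lem:flat} now gives, for every unit vector $e$,
$$1\le C\Big(|Me|+\omega+\frac{m*\Gamma'_t}\rho+t^{\frac1{4(n-1)}}|\log t|^{\frac12}\Big).$$
So there is $t_0=t_0(K)>0$ such that, at each point of $\mathcal O$ with $t\le t_0$,
$$\text{either}\qquad|\nabla \ell|\le C|M\nabla \ell|\qquad\text{or}\qquad\rho\le C\,m*\Gamma'_t .$$
By \eqref{Mgrad} and \eqref{energy}, points of the first kind contribute at most $C$ to \eqref{fisher}. At time $t$, the integral of $\rho$ over the points of the second kind is at most $Ct^{1/8}$. By the Cauchy--Schwarz inequality, they contribute at most $C\int_0^1t^{\frac1{16}-1}dt$. The times $t\ge t_0$ contribute at most $C\int_{t_0}^1t^{-1}dt$. This proves \eqref{fisher}.

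Finally, take $\Theta=\eta(e^\Lambda\omega)\,\eta(\ell/\Lambda)$, whose derivatives vanish outside $\mathcal O$, and let $I(t)=\int\rho\,\Theta\,dx$. By \eqref{heat}, \eqref{energy} and \eqref{fisher},
$$|I(1)-I(t)|\le Ce^{2\Lambda}\ez+\frac C\Lambda\qquad\forall\,t\in(0,1).$$
At time $1$ we have $\rho\le1$, so $I(1)\ge1-Ce^\Lambda\ez$ by Chebyshev's inequality. On the other hand, $m$ is singular with respect to the Lebesgue measure, so that
$$\limsup_{t\to0}I(t)\le\|\varsigma\|+\limsup_{t\to0}\int\min\{m*\Gamma_t,e^\Lambda\}\,dx=\|\varsigma\|\le C\ez .$$
Choosing first $\Lambda$ large and then $\ez$ small, we obtain a contradiction.
\end{proof}

\end{document}
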